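# A Short Analysis of the List Decreasing Heuristic for Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avis and Imamura proved that the vertex cover heuristic which scans the vertices in non-increasing order of degree has approximation ratio at most $\sqrt{\Delta}/2+3/2$, where $\Delta$ is the maximum degree. We prove this in a few lines by letting each vertex of an optimal cover share one unit equally among its neighbors. A separate refinement gives the exact worst-case ratio for each degree bound $\Delta\ge 2$, when ties in degree may be broken arbitrarily.

**Keywords:** vertex cover, list heuristic, approximation ratio, charging argument

## 1 Introduction

A *vertex cover* of a graph is a set of vertices that meets every edge. Finding a smallest one is NP-hard. The *list decreasing heuristic* sorts the vertices once by non-increasing degree, scans the list, and selects each vertex that still has an uncovered edge. Avis and Imamura [1] showed that its approximation ratio is at most $\sqrt{\Delta}/2+3/2$ on graphs of maximum degree $\Delta$, and gave examples with ratio $\sqrt{\Delta}/2+1/2$. Delbot and Laforest [2] obtained the same guarantee for another list heuristic by comparing it with this one. Iida [3, 4] revisited the analysis in two notes that aim to refine the bound. (Only the opening parts of those notes were available for comparison.)

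The proof in [1] combines two lower bounds on the optimum. The first comes from cutting the list where the degree sum reaches the number of edges. The second comes from linear programming duality, applied to a fractional matching that has a special edge for each vertex selected after the cut. The weight of this matching is estimated by the Cauchy–Schwarz inequality, and the two bounds are then solved for the ratio.

In this note we prove the same theorem by a single count, with no cut, fractional matching or Cauchy–Schwarz step. Each vertex of an optimal cover divides one unit equally among its neighbors, and every selected vertex outside that cover turns out to receive at least $2/(\sqrt{\Delta}+1)$. Charging to an optimal solution is a standard technique, familiar from the greedy algorithm for set cover [5]. Reciprocal degree weights, and their balancing by $a+b\ge2\sqrt{ab}$, already appear in [1]. The saving comes from using the degree of the endpoint in the optimal cover, which lets us treat each selected vertex on its own.

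The proof is in Section 3. Section 4, which is not needed for it, shows that the worst-case ratio under arbitrary tie-breaking is $\sqrt{\Delta}/2+1+O(1/\sqrt{\Delta})$ and gives its exact value for $\Delta\ge2$.

## 2 Preliminaries

Let $G$ be a finite simple graph with at least one edge, and let $d_v$ be the degree of a vertex $v$. List the vertices in any order of non-increasing degree; *earlier* and *later* refer to this list. The heuristic $\mathcal A_D$ scans the list and selects a vertex if one of its edges has no selected endpoint yet. Let $C_D$ be the set of selected vertices and let $K$ be a minimum vertex cover.

Once a vertex has been scanned, all its edges are covered. So $C_D$ is a vertex cover, and when $v$ is reached, its uncovered edges are exactly those leading to later vertices. This gives the following known description of the output (cf. [2]).

**Fact 1.** *A vertex belongs to $C_D$ if and only if it has a later neighbor.*

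## 3 The Upper Bound

**Theorem 2** (Avis and Imamura [1]). *If $G$ has maximum degree $\Delta$, then $|C_D|\le\left(\frac{\sqrt\Delta}{2}+\frac32\right)|K|$.*

*Proof.* Let each $u\in K$ give $1/d_u$ to each of its neighbors. At most $|K|$ is given out in total.

Consider $v\in C_D\setminus K$. All its neighbors lie in $K$, since $K$ is a cover. By Fact 1 one of them is later than $v$, so has degree at most $d_v$. The other $d_v-1$ have degree at most $\Delta$. Hence $v$ receives at least

$$
\frac1{d_v}+\frac{d_v-1}{\Delta}\;\ge\;\frac{2}{\sqrt\Delta}-\frac1\Delta\;\ge\;\frac{2}{\sqrt\Delta+1},
$$

where the first step is $a+b\ge2\sqrt{ab}$ and the second is $\frac1\Delta\le\frac{2}{\Delta+\sqrt\Delta}$. Therefore $|C_D\setminus K|\le\frac{\sqrt\Delta+1}{2}|K|$. Adding $|C_D\cap K|\le|K|$ gives the theorem. □

The bad example in [1] shows how little this count loses. There $\Delta=N^2$, and each selected vertex outside $K$ has one neighbor of degree $N$ and $N$ neighbors of degree $N^2$. It receives exactly $2/N$, against the guaranteed $2/(N+1)$.

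## 4 The Exact Worst Case

In this section $\Delta\ge2$ is an integer upper bound on the degrees, and

$$
\beta=\max_{t\in\{1,\dots,\Delta-1\}}\frac{t\Delta}{\Delta+t^2-1}.
$$

To obtain a sharp bound we let the vertices of $K$ favor their earlier neighbors. The matching examples modify those of [1] so that all but one vertex is selected.

**Theorem 3.** *For $\Delta\ge2$, the supremum of $|C_D|/|K|$, over all graphs of maximum degree at most $\Delta$ and all their non-increasing degree orders, is $1+\beta$.*

*Proof.* For the upper bound, each $u\in K$ starts with $1+\beta$ units and keeps one of them if $u\in C_D$. It gives $\beta/\Delta$ to each neighbor and divides the nonnegative remainder equally among its earlier neighbors, if it has any. It suffices to show that each $v\in C_D\setminus K$ receives at least one unit.

Let $u$ be a later neighbor of $v$ and write $d_u=t+1$. All neighbors of $v$ lie in $K$ and $d_v\ge t+1$, so the gifts of size $\beta/\Delta$ leave $v$ short by at most $\delta=1-\beta(t+1)/\Delta$. The inequality $\beta(\Delta+t^2-1)\ge t\Delta$, which also holds for $t=0$, rearranges to

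$$
\beta\left(1-\frac{t+1}{\Delta}\right)\ge t\delta .
$$

If $u\in C_D$, the left side is the remainder of $u$, and by Fact 1 it is shared among at most $t$ vertices. If $u\notin C_D$, the remainder is at least $1+t\delta\ge(t+1)\delta$, and it is shared among $t+1$ vertices. In both cases the share of $v$ is at least $\delta$, as required.

For the lower bound, let $t$ attain $\beta$ and let $q$ be a positive multiple of $\Delta$. Take vertices $u_1,\dots,u_q$ and disjoint blocks $B_1,\dots,B_q$ of $t$ further vertices each. Join $u_i$ to all of $B_i$ and to one vertex of $B_{i+1}$, where $B_{q+1}=B_1$. Each $u_i$ now has degree $t+1$.

To bring all its vertices to degree $t+1$, each block needs $t^2-1$ more edges. Add $h=q(t^2-1)/\Delta$ new vertices, called *hubs*. Go through the block vertices, joining each to as many hubs as it needs and taking the hubs in cyclic order. If $t=1$, nothing is added. If $t\ge2$, each vertex needs at most $t\le h$ hubs, so the graph remains simple, and every hub gets degree $\Delta$.

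List the hubs first, followed by $B_1,u_1,B_2,u_2,\dots,B_q,u_q$. The degrees are non-increasing, and every vertex except $u_q$ has a later neighbor. Thus $|C_D|=h+q+qt-1$. The hubs and the $u_i$ form a vertex cover, so

$$
\frac{|C_D|}{|K|}\ge1+\frac{qt-1}{h+q}=1+\frac{(t-1/q)\Delta}{\Delta+t^2-1},
$$

which tends to $1+\beta$ as $q\to\infty$. □

With $s=\sqrt{\Delta-1}$, the quantity maximized in $\beta$ equals $\Delta/\big(2s+(t-s)^2/t\big)$. Its denominator is always at least $2s$, and is at most $2s+1/s$ when $t=\lceil s\rceil$. Hence

$$
1+\beta=\frac{\sqrt\Delta}{2}+1+O\!\left(\frac1{\sqrt\Delta}\right).
$$
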